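# Regular Variation Characterizes Convergence of the SABL Power Increase Ratio at All Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequentially adaptive Bayesian learning (SABL) algorithm maximizes a function by tempering, choosing each power so that relative effective sample size meets a target. Durham and Geweke found the limiting ratio of successive powers for a smooth objective with one nondegenerate global mode. This paper determines exactly when such a limit exists, among all measurable objectives that are bounded above and have no plateau at the maximum. With population moments in place of particle averages, the ratio has a positive finite limit for every target if and only if the measure of the upper contour sets is regularly varying. The same condition characterizes convergence in distribution when the ratio is computed from a fixed number of independent draws. A converse for a single target holds outside an explicit countable set of limits and fails on that set. The condition holds for all subanalytic problems on bounded domains. For continuous concave objectives and a uniform initial distribution on a convex body, the characterization extends, with high probability, to the algorithm with resampling and Metropolis steps, provided the numbers of particles and steps grow polylogarithmically with the cycle.

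## 1 Introduction

SABL approaches the maximum of a function $h$ on $X\subseteq\mathbb R^k$ through densities proportional to $p^{(0)}(x)\exp[r_\ell h(x)]$. The particles determine each power $r_\ell$ through the requirement that the relative effective sample size of their weights equal a target $\eta$. Proposition 5 of Durham and Geweke (2015) concerns the power increase ratio $\rho_\ell=(r_\ell-r_{\ell-1})/r_{\ell-1}$. It identifies the limit as

$$\rho^*(\lambda,\eta)=\eta^{-1/\lambda}-1+\left[\eta^{-1/\lambda}\left(\eta^{-1/\lambda}-1\right)\right]^{1/2}\tag{1}$$

with $\lambda=k/2$. That result assumes a unique interior global mode, three derivatives and a nonsingular Hessian, and its proof replaces particle averages with expectations. The authors use agreement with (1) as a check before reading a Hessian from the particles.

This leaves open what happens at kinks, ridges, boundaries and singular modes, and what convergence of the ratio implies about $h$. This paper answers both questions. The ratio converges for all targets exactly when the measure of the upper contour sets is regularly varying, and the limit is then (1) with $\lambda$ the index of variation. No continuity, uniqueness of the mode or Tauberian side condition is assumed.

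The rule for choosing powers appears in Jasra et al. (2011) and, for optimization, in Geweke and Frischknecht (2014). Beskos et al. (2016) prove limit theorems in the number of particles over finitely many cycles. Giraud and Del Moral (2017) and Le Fay et al. (2026) bound the errors of particle approximations. Štefankovič et al. (2009) bound the length of adaptive schedules, and Chopin et al. (2024) derive geometric schedules in Gaussian cases.

The closest work is Nagata and Watanabe (2008). For exchange Monte Carlo in analytic models, they show that the low temperature divergence between adjacent distributions depends on the temperature ratio and on the learning coefficient of singular learning theory (Watanabe, 2009). Sufficiency of our condition extends that observation and follows quickly from Karamata's theorem. The main contribution is necessity, together with the examples that delimit it. We are not aware of an earlier converse. In form it is a Mercerian theorem (Bingham et al., 1987, Chapter 5).

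Section 2 defines the tempering sequence. Section 3 states the characterization and shows that it is sharp in several respects. Section 4 takes up subanalytic objectives and the full algorithm for concave objectives. Section 5 contains the proofs.

## 2 The tempering sequence

### 2.1 The optimization problem

Let $p^{(0)}$ be a probability density on $X$, with distribution $P^{(0)}$. Let $h$ be measurable, with essential supremum $\bar h$ under $P^{(0)}$. Write

$$U=\bar h-h,\qquad G(\varepsilon)=P^{(0)}(U\le\varepsilon).$$

Thus $G(\varepsilon)$ is the measure of an upper contour set, and it is positive for $\varepsilon>0$. The following condition is maintained throughout.

**Condition 1** *No plateau at the maximum: $\bar h<\infty$ and $G(0)=0$.*

Without the second requirement the equation for the next power eventually has no solution.

Let $Z(r)=\int e^{-rU}p^{(0)}dx$ and $\pi_r=e^{-rU}p^{(0)}/Z(r)$. Denote the mean and variance of $U$ under $\pi_r$ by $m(r)=-(\log Z)'(r)$ and $v(r)=-m'(r)>0$.

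### 2.2 Population and sample ratios

The population relative effective sample size for a move from $r$ to $r+\Delta$ is $e^{-D(r,\Delta)}$, where

$$\begin{aligned}D(r,\Delta)&=\log\frac{Z(r)Z(r+2\Delta)}{Z(r+\Delta)^2}=\int_0^\Delta\!\!\int_0^\Delta v(r+s+s')\,ds\,ds'\\&=\int_r^{r+2\Delta} v(s)\left(\Delta-|s-r-\Delta|\right)ds.\end{aligned}\tag{2}$$

As a function of $\Delta$ this increases strictly from $0$ to $\infty$ (Section 5.1). For $r>0$ and $\eta\in(0,1)$, the *population ratio* $\rho(r,\eta)$ is the root of $D(r,\rho r)=\log(1/\eta)$.

An *$\eta$-schedule* is an increasing sequence of powers with

$$D(r_{\ell-1},r_\ell-r_{\ell-1})\to\log(1/\eta).$$

Every $\eta$-schedule tends to infinity, since otherwise the left side would tend to zero. The *exact* $\eta$-schedule has $r_0=0$ and equality in every cycle. Allowing inexact schedules accommodates sampling error in Section 4.2.

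For $y\in\mathbb R^N$ let $R_\eta(y)$ be the positive root $\rho$ of

$$\Big(\sum_{i=1}^Ne^{-\rho y_i}\Big)^2\Big/\Big(N\sum_{i=1}^Ne^{-2\rho y_i}\Big)=\eta,\tag{3}$$

with $R_\eta(y)=\infty$ if there is none. Apply (2) to the empirical distribution: unless all $y_i$ are equal, the left side of (3) decreases strictly from 1 to the fraction of coordinates that are minimal.

The *sample ratio* is $\hat\rho_N(r,\eta)=R_\eta(rU(x_1),\dots,rU(x_N))$, where the $x_i$ are independent draws from $\pi_r$. It is what SABL computes from $N$ fully mixed particles.

## 3 Convergence of the power increase ratio

### 3.1 The characterization

**Condition 2** *Regular variation with index $\lambda\in(0,\infty)$: for all $s>0$, $G(s\varepsilon)/G(\varepsilon)\to s^\lambda$ as $\varepsilon\downarrow0$.*

Under the assumptions of Durham and Geweke, Taylor's theorem gives $G(\varepsilon)\sim C\varepsilon^{k/2}$, so Condition 2 holds with $\lambda=k/2$.

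Call $\rho>0$ *resonant* if $\log(1+2\rho)/\log(1+\rho)$ is rational. Resonant values are algebraic, so there are countably many.

**Proposition 1** *Existence of the limiting ratio. Given Condition 1, the following are equivalent.*

*(a) Condition 2 holds for some $\lambda$.*

*(b) For every $\eta\in(0,1)$ and every $\eta$-schedule, $\rho_\ell$ has a limit in $(0,\infty)$.*

*(c) There are targets $\eta_j\uparrow1$, and for each an $\eta_j$-schedule, along which $\rho_\ell$ has a limit in $(0,\infty)$.*

*(d) For some $\lambda\in(0,\infty)$, the exact schedules satisfy $\rho_\ell\to\rho^*(\lambda,\eta)$ for all $\eta$ in a nonempty open interval.*

*(e) For some $\eta$, $\rho(r,\eta)$ has a nonresonant limit in $(0,\infty)$ as $r\to\infty$.*

*(f) For some $N\ge2$ and some targets $\eta_j\uparrow1$, each $\hat\rho_N(r,\eta_j)$ converges in distribution to a law on $(0,\infty)$ as $r\to\infty$.*

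*When these hold, the limits in (b) through (e) equal $\rho^*(\lambda,\eta)$, with $\lambda$ the index in (a). Moreover, for all $N\ge2$ and $\eta\in(1/N,1)$,*

$$\hat\rho_N(r,\eta)\xrightarrow{d}R_\eta(\gamma_1,\dots,\gamma_N)\qquad(r\to\infty),\tag{4}$$

*where the $\gamma_i$ are independent gamma variables with shape $\lambda$ and scale 1. The right side tends to $\rho^*(\lambda,\eta)$ almost surely as $N\to\infty$.*

**Proof.** See Section 5.2. ■

Statements (b), (c) and (f) do not specify the limit. If limits exist for all targets, they must therefore have the form (1). The last part of the proposition takes the limit in the power first and in the number of particles second, which is the order used by Durham and Geweke.

### 3.2 What a few targets can reveal

**Proposition 2** *Sharpness. Fix $\lambda\in(0,\infty)$ and $\eta_0\in(0,1)$.*

*(a) If $\lambda$ and $\eta_0$ are rational, then $\rho^*(\lambda,\eta_0)$ is not resonant. Hence, given Condition 1, $\rho(r,\eta_0)\to\rho^*(\lambda,\eta_0)$ if and only if Condition 2 holds with index $\lambda$.*

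*Each of the following occurs in some problem that satisfies Condition 1 and violates Condition 2 for every index.*

*(b) $\rho(r,\eta_0)\to\rho^*(\lambda,\eta_0)$, provided this value is resonant.*

*(c) The exact schedules satisfy $\rho_\ell\to\rho^*(\lambda,\eta)$ for all $\eta$ in a prescribed finite set.*

*(d) The exact schedules satisfy $\rho_\ell\to\rho^*(\lambda,\eta_0)$ for all $\eta$ in a neighborhood of $\eta_0$. When $\lambda=k/2$, this can happen with $p^{(0)}$ uniform on the open unit ball of $\mathbb R^k$ and with $h$ twice continuously differentiable, having a zero Hessian at its only maximizer.*

**Proof.** See Section 5.3. ■

Part (a) covers the SABL default $\eta=1/2$ with $\lambda=k/2$ in every dimension. Part (b) shows that the exceptional set in Proposition 1(e) is exactly the right one. By parts (c) and (d), the interval in Proposition 1(d) cannot be replaced by a finite set, and the value of the limit there cannot be left unspecified. We have not settled whether a single target suffices in Proposition 1(f) when $N\ge3$.

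## 4 Two classes of objective functions

### 4.1 Subanalytic objectives

The globally subanalytic functions include the semialgebraic functions and the restrictions of real analytic functions to compact boxes. The class is closed under sums, products, absolute values, finite maxima and composition.

**Proposition 3** *Growth of the powers. Suppose Condition 1 holds, $X$ is bounded, and $X$, $h$ and $p^{(0)}$ are globally subanalytic.*

*(a) There are a rational $\lambda>0$, an integer $d\ge0$ and $C>0$ with $G(\varepsilon)\sim C\varepsilon^\lambda|\log\varepsilon|^d$. Write $\rho=\rho^*(\lambda,\eta)$. For some $C'>0$ the exact $\eta$-schedule satisfies*

$$\rho_\ell=\rho+\frac{(1+\rho)\kappa d}{\ell}+O\Big(\frac{\log\ell}{\ell^2}\Big),\qquad r_\ell\sim C'\ell^{\kappa d}(1+\rho)^\ell,$$

*where*

$$\kappa=\frac{(1+2\rho)\log(1/\eta)}{2\lambda^2\rho\log(1+\rho)}.$$

*(b) Suppose also that $X$ is compact, $h$ is continuous, $p^{(0)}$ is bounded above and away from zero, and every global maximizer is an interior point near which $h$ is twice continuously differentiable. Then $\rho\ge\rho^*(k/2,\eta)$, with equality if and only if the Hessian is nonsingular at every global maximizer.*

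**Proof.** See Section 5.4. ■

Thus the check used by Durham and Geweke does certify nonsingularity in this class, although by Proposition 2(d) it can fail outside it. Table 1 gives some values.

Table 1: Limits for $\eta=1/2$ and $p^{(0)}$ uniform on $[-1,1]^2$

| $-h(x)$ | Type of maximum | $\lambda$ | $d$ | $\lim\rho_\ell$ |
|---|---|---|---|---|
| $\lvert x_1\rvert+\lvert x_2\rvert$ | Kink | 2 | 0 | 1.180 |
| $x_1^2+1-x_2$ | Boundary | 3/2 | 0 | 1.553 |
| $x_1^2+x_2^2$ | Nondegenerate | 1 | 0 | 2.414 |
| $x_1^2+x_2^4$ | Singular Hessian | 3/4 | 0 | 3.477 |
| $x_1^2$ | Ridge | 1/2 | 0 | 6.464 |
| $x_1^2x_2^2$ | Crossing ridges | 1/2 | 1 | 6.464 |

### 4.2 Concave objectives and the full algorithm

The results so far take for granted that the particles represent $\pi_r$. For concave objectives this can be proved. Fix an integer $n\ge2$ and put

$$n_\ell=n+\lceil2\log(\ell+1)\rceil,\qquad N_\ell=n_\ell^3.$$

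Start with $r_0=0$ and $N_0$ independent draws from $p^{(0)}$. Cycle $\ell\ge1$ has three phases.

- *Correction.* Choose $r_\ell$ so that the weights $\exp[(r_\ell-r_{\ell-1})h(x_i)]$ have relative effective sample size $\eta$. Stop if this is impossible.
- *Selection.* Draw $N_\ell$ particles by multinomial or residual resampling.
- *Mutation.* Independently for each particle, take $n_\ell^{2k+4}$ Gaussian random walk Metropolis steps with invariant density $\pi_{r_\ell}$. The proposal variance is the sample variance of the selected particles times a factor in $[0.1,2]$. The factor may depend on the past in any way.

This differs from the SABL software in using a single, slowly growing group of particles, a prescribed number of steps, and a factor that is constant within each phase.

**Proposition 4** *The ratio generated by the particles. Suppose Condition 1 holds, $X$ is compact and convex with nonempty interior, $p^{(0)}$ is uniform, and $h$ is continuous and concave. There is a constant $C$, depending only on $k$ and $\eta$, such that with probability at least $1-Ce^{-n}$ the algorithm never stops and its powers form an $\eta$-schedule. On that event:*

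*(a) If Condition 2 holds, then $\rho_\ell\to\rho^*(\lambda,\eta)$.*

*(b) If Condition 2 fails for every index, and $\eta$ exceeds a threshold $\eta_1<1$ determined by the problem, then $\rho_\ell$ has no limit in $(0,\infty)$.*

**Proof.** See Section 5.5. ■

Part (a) covers least absolute deviations and quantile regression on a box, subject to Condition 1. Part (b) applies to $h(x)=-|x|^2(1+\delta\sin\log|x|)$ on the unit ball with $\delta>0$ small. This function is strongly concave with a Lipschitz gradient, but near zero $\varepsilon^{-k/2}G(\varepsilon)$ is a nonconstant periodic function of $\log\varepsilon$.

## 5 Proofs of propositions

### 5.1 Preliminaries

Since $Z(r)\ge e^{-r\varepsilon}G(\varepsilon)$ for all $\varepsilon>0$ and $m$ is decreasing,

$$m(r)\le-r^{-1}\log Z(r)\to0.$$

To see that $D(r,\Delta)\to\infty$ with $\Delta$, put $w=e^{-\Delta U}$. Under $\pi_r$,

$$Ew\le[\pi_r(U\le\varepsilon)Ew^2]^{1/2}+e^{-\Delta\varepsilon},\qquad Ew^2\ge\pi_r(U\le\varepsilon/2)e^{-\Delta\varepsilon}.$$

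So $\limsup_\Delta(Ew)^2/Ew^2\le\pi_r(U\le\varepsilon)$, which tends to zero with $\varepsilon$.

With $t=\log r$ define

$$F(t)=\log Z(r),\qquad M(t)=rm(r)=-F'(t),\qquad V(t)=r^2v(r).$$

To a ratio $\rho$ associate $a=\log(1+\rho)$, $b=\log(1+2\rho)$ and $I(\rho)=2a-b$. The function $I$ increases strictly from 0 to $\infty$, and (1) is the root of $\lambda I(\rho)=\log(1/\eta)$. By (2),

$$H(t,a):=D(r,\rho r)=F(t)+F(t+b)-2F(t+a),\tag{5}$$

$$H(t,a)=\int_0^\rho\!\!\int_0^\rho\frac{V(t+\log(1+s+s'))}{(1+s+s')^2}\,ds\,ds'.\tag{6}$$

When $V\equiv1$ the last integral equals $I(\rho)$.

We use two classical results.

- *Karamata's theorem* (Feller, 1971, Section XIII.5). Condition 2 is equivalent to $Z(sr)/Z(r)\to s^{-\lambda}$ as $r\to\infty$, for all $s>0$.
- *The Choquet–Deny theorem* (Choquet and Deny, 1960). If $f$ is bounded and continuous on $\mathbb R$ and $f(t)=[f(t+\alpha)+f(t+\beta)]/2$ for all $t$, then $\alpha$ and $\beta$ are periods of $f$.

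The first lemma removes the need for a side condition.

**Lemma 1** *Suppose that $\rho_\ell$ has a limit in $(0,\infty)$ along some $\eta$-schedule, or that Proposition 1(f) holds. Then $M$ is bounded, each moment of $rU$ under $\pi_r$ is bounded in $r$, and $M$ and $V$ are Lipschitz.*

**Proof.** *First hypothesis.* Put $\Delta_\ell=r_\ell-r_{\ell-1}$ and $\tau_\ell(s)=(\Delta_\ell-|s-r_\ell|)^+$. By (2), $\int v\tau_\ell\le C$ for all $\ell$. On $[r_\ell,r_{\ell+1}]$ we have $\tau_{\ell+1}(s)=s-r_\ell$, so $\tau_\ell+\tau_{\ell+1}\ge\Delta_\ell$ there. Hence

$$m(r_\ell)-m(r_{\ell+1})\le2C/\Delta_\ell.$$

The increments grow geometrically and $m(\infty)=0$, so summation gives $m(r_\ell)=O(1/r_\ell)$. Because $m$ is monotone and $r_{\ell+1}/r_\ell$ is bounded, $m(r)=O(1/r)$.

*Second hypothesis.* Take a target $\eta_j>1-1/N$. A weight vector with a zero entry has relative effective sample size at most $1-1/N$. By compactness, the weights that solve (3) therefore have bounded ratios:

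$$\max_iy_i-\min_iy_i\le C/R_{\eta_j}(y).$$

It follows that $r|U(x_1)-U(x_2)|$ is tight as $r\to\infty$. Conditioning on $x_2$, we find $A>0$ such that for each large $r$ some interval $J_r$ of length $A/r$ has $\pi_r(U\in J_r)\ge0.9$.

Let $\delta=\log2/(3A)$ and $s\in[r,(1+\delta)r]$. Let $J_r'$ be the interval with the same center as $J_r$ and three times the length. Suppose that $\pi_s(U\in J_r)>0.1$. Then $J_s$ meets $J_r$, so $J_s\subseteq J_r'$ and $\pi_s(U\in J_r')\ge0.9$. On $\{U\in J_r'\}$ the ratio $\pi_s/\pi_r$ varies by a factor of at most 2. Thus

$$\pi_s(U\in J_r'\setminus J_r)\le\tfrac29\,\pi_s(U\in J_r),$$

and $\pi_s(U\in J_r)>0.7$.

The continuous function $s\mapsto\pi_s(U\in J_r)$ starts at 0.9 or above and never takes a value in $(0.1,0.7]$. It therefore stays above 0.7, and $J_{(1+\delta)r}$ meets $J_r$.

Iterating gives a chain of overlapping intervals of total length at most $C/r$. They approach zero, because $m(\infty)=0$. Hence $\pi_r(U\le C/r)\ge0.9$, and

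$$rm(2r)\le\log[Z(r)/Z(2r)]\le C-\log0.9.$$

*Conclusion.* In both cases $M\le B$ for some $B$; for small $r$ use $rm(r)\le1/Z(r)$. Then $E_{\pi_r}e^{rU/2}=Z(r/2)/Z(r)\le2^B$, which bounds the moments. Finally $M'=M-V$ and $V'=2V-\kappa_3$, where $\kappa_3$ is the third cumulant of $rU$. ■

**Lemma 2** *Suppose $M$ is bounded and Lipschitz, and let $\lambda\in(0,\infty)$. Condition 2 holds with index $\lambda$ if, as $t\to\infty$, either (i) $V(t)\to\lambda$, or (ii) $H(t,a)\to\lambda I(\rho)$ for one nonresonant $\rho$.*

**Proof.** By Karamata's theorem it suffices to show $M(t)\to\lambda$. Under (i) this follows from $m(r)=\int_r^\infty v$.

Under (ii), every sequence tending to infinity has a subsequence $t_i$ along which $M(t_i+\cdot)$ converges locally uniformly to a bounded continuous function $f$. By (5),

$$2\int_t^{t+a}f-\int_t^{t+b}f=\lambda(2a-b)\qquad(t\in\mathbb R).$$

Differentiation gives $f(t+a)=[f(t)+f(t+b)]/2$. By the Choquet–Deny theorem, $a$ and $b-a$ are periods of $f$. Their ratio is irrational, so $f$ is constant, and the display gives $f=\lambda$. ■

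### 5.2 Proof of Proposition 1

*(a) implies the other statements.* By Karamata's theorem, $D(r,\rho r)\to\lambda I(\rho)$ for each $\rho$. Both sides increase strictly in $\rho$. Hence $\rho(r,\eta)$ tends to $\rho^*(\lambda,\eta)$, and so does $\rho_\ell$ along every $\eta$-schedule. This gives (b), (c) and (d). It also gives (e), because $\rho^*(\lambda,\cdot)$ takes every positive value.

Under $\pi_r$ the Laplace transform of $rU$ is $Z((1+s)r)/Z(r)\to(1+s)^{-\lambda}$. So $rU$ converges in distribution to $\gamma_1$. For $\eta>1/N$, the function $R_\eta$ is positive, finite and continuous at vectors with distinct coordinates. This proves (4) and (f). At $y_i=\gamma_i$, the left side of (3) tends almost surely to $e^{-\lambda I(\rho)}$ as $N\to\infty$, and monotonicity gives convergence of the root.

*(b) implies (c).* Take the exact schedules.

*(c) implies (a).* Lemma 1 applies. Let $B$ bound $M$, and let $B'$ be a Lipschitz constant for $V$.

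We first bound $V$ from below. Since the $\eta_1$-schedule has bounded ratios, there is $A$ such that, for every large $r$, the interval $[r,r+2Ar]$ contains one of its intervals $[r_{\ell-1},r_{\ell-1}+2\Delta_\ell]$. The last expression in (2) increases when the interval of integration is enlarged. So $D(r,Ar)\ge\frac12\log(1/\eta_1)$ for large $r$. On the other hand, with $Y=rU$,

$$e^{D(r,Ar)}-1=\frac{\operatorname{var}(e^{-AY})}{(Ee^{-AY})^2}\le A^2V(t)e^{2AB}.$$

Thus $V(t)\ge v_0>0$ for large $t$.

Let $\rho^{(j)}$ be the limit along the $\eta_j$-schedule. By (6), $v_0I(\rho^{(j)})\le\log(1/\eta_j)$, so $\rho^{(j)}\to0$.

Also by (6), $D(r_{\ell-1},\Delta_\ell)/I(\rho_\ell)$ is an average of $V$ over an interval of length $\log(1+2\rho_\ell)$ that contains $[\log r_{\ell-1},\log r_\ell]$. Consequently

$$\limsup_{t\to\infty}\left|V(t)-\frac{\log(1/\eta_j)}{I(\rho^{(j)})}\right|\le B'\log(1+2\rho^{(j)}).$$

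Letting $j\to\infty$ shows that $V$ has a finite limit, which is at least $v_0$. Apply Lemma 2(i).

*(e) implies (a).* Let $\rho$ be the limit. The exact schedule has $\rho_\ell\to\rho$, so Lemma 1 applies. Since $0<db/da\le2$, (5) shows that $H(t,\cdot)$ is Lipschitz with constant $4B$. Hence $H(t,\log(1+\rho))\to\log(1/\eta)$. Apply Lemma 2(ii).

*(d) implies (a).* We use a category argument in the manner of Croft and Kingman (Bingham et al., 1987, Section 1.9). Lemma 1 again applies. Put $a(\eta)=\log(1+\rho^*(\lambda,\eta))$ and $t_\ell(\eta)=\log r_\ell$. These are continuous in $\eta$, and $a(\cdot)$ is strictly decreasing. Define

$$\phi(\eta)=\limsup_{t\to\infty}|H(t,a(\eta))+\log\eta|.$$

The Lipschitz bound on $H$ makes $\phi$ continuous.

Fix $\varepsilon>0$ and any subinterval of the interval in (d). It is covered by the relatively closed sets

$$\{\eta:|t_{\ell+1}(\eta)-t_\ell(\eta)-a(\eta)|\le\varepsilon\text{ for all }\ell\ge L\},\qquad L=1,2,\dots$$

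By Baire's theorem one of them contains an interval $[\eta',\eta'']$ with $\eta'<\eta''$. Shrink this interval until $a(\eta)$ and $\log\eta$ vary on it by at most $\varepsilon$.

We have $t_\ell(\eta'')/\ell\to a(\eta'')$ and $t_\ell(\eta')/\ell\to a(\eta')>a(\eta'')$. The intervals $[t_\ell(\eta''),t_\ell(\eta')]$ with $\ell\ge L$ therefore cover a half-line. Every large $t$ is then $t_\ell(\eta)$ for some $\ell\ge L$ and $\eta\in[\eta',\eta'']$, and for this pair $H(t,t_{\ell+1}(\eta)-t)=-\log\eta$. It follows that $\phi(\eta')\le(8B+1)\varepsilon$.

So $\phi$ has infimum zero on every subinterval, and by continuity it vanishes on the whole interval. Choose $\eta$ there with $\rho^*(\lambda,\eta)$ nonresonant, and apply Lemma 2(ii).

*(f) implies (a).* Discard the targets with $\eta_j\le1-1/N$. For the others, $1/R_{\eta_j}$ is continuous off the set of constant vectors, invariant under a common shift, and homogeneous of degree one. It is therefore continuous on $\mathbb R^N$, and it vanishes exactly at constant vectors.

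By Lemma 1 the laws of $rU$ are tight. Let $Q$ be a limit of these laws along a sequence $r\to\infty$. The moment bounds give $V\to\operatorname{var}(Q)$ along that sequence. By (f), the law of $1/R_{\eta_j}$ under $Q^{\otimes N}$ is the same for every such $Q$, and $Q$ is not a point mass.

Applying (2) to the empirical distribution of a fixed vector $y$ gives

$$\lim_{j\to\infty}\frac{\log(1/\eta_j)}{R_{\eta_j}(y)^2}=\frac1N\sum_{i=1}^N(y_i-\bar y)^2.$$

The law of the right side under $Q^{\otimes N}$ is thus the same for every $Q$. So is its mean, which is $(1-1/N)\operatorname{var}(Q)$. Hence $V$ has a positive finite limit, and Lemma 2(i) applies. ■

### 5.3 Proof of Proposition 2

*(a)* Put $q=1+\rho^*(\lambda,\eta_0)$, and suppose that $q-1$ is resonant. Then $q^i=(2q-1)^j$ for integers $i>j\ge1$. The polynomial $z^i-(2z-1)^j$ is monic with constant term $\pm1$, so $q$ and $1/q$ are algebraic integers. Now

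$$\eta_0=[(2q-1)/q^2]^\lambda=q^{(i/j-2)\lambda}$$

is a rational power of $q$, and hence an algebraic integer. No rational number in $(0,1)$ is an algebraic integer, which is a contradiction. The equivalence follows from Proposition 1, because $\rho^*(\cdot,\eta_0)$ is injective.

*A family of problems.* Let $\Pi(t)=\sum_jc_je^{i\omega_jt}$ be a real, nonconstant, finite trigonometric sum. Take $X=(0,\infty)$, $h(x)=-x$ and

$$p^{(0)}(x)\propto x^{\lambda-1}e^{-x}\Big[1+\delta\sum_jc_j\frac{\Gamma(\lambda)}{\Gamma(\lambda-i\omega_j)}x^{-i\omega_j}\Big].$$

The bracket is real, and it exceeds $1/2$ when $\delta>0$ is small. In the variable $u=\log(1+r)$,

$$\log Z=\text{const}-\lambda u+g(u),\qquad g=\log(1+\delta\Pi).$$

Since $g$ is bounded, Condition 2 could hold only with index $\lambda$. It would then force $g(u+s)-g(u)\to0$ for all $s$. An almost periodic function that tends to zero vanishes identically, so $g$ would be constant. Thus Condition 2 fails.

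For a move from $u$ to $u+a$, with $b=\log(2e^a-1)$,

$$D=\lambda(2a-b)+g(u)+g(u+b)-2g(u+a).\tag{7}$$

Replacing $r$ by $1+r$ does not affect limiting ratios.

*(b)* Let $a,b$ correspond to $\rho^*(\lambda,\eta_0)$. By resonance both are integer multiples of some $T>0$. Take $\Pi(u)=\cos(2\pi u/T)$. Then (7) equals $\log(1/\eta_0)$ for every $u$.

*(c)* Let $a_j,b_j$ correspond to $\rho^*(\lambda,\eta_j)$ for the given targets, and take

$$\Pi(u)=\prod_j\sin(\pi u/a_j)\sin(\pi(u-b_j)/a_j).$$

Then $g$ vanishes at $\ell a_j$ and at $\ell a_j+b_j$ for all integers $\ell$. By (7), the exact $\eta_j$-schedule is $u_\ell=\ell a_j$.

*(d)* The mechanism is the phase locking familiar from circle maps. Let $a,b$ correspond to $\rho^*(\lambda,\eta_0)$ and take $\Pi(u)=\cos(2\pi u/a)$. Fix $\delta$, and build the problem with an exponent $\lambda'$ close to $\lambda$. Then (7) becomes

$$D=\lambda'(2a-b)+g(u+b)-g(u).$$

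The function $g(u+b)-g(u)$ has mean zero over a period. It is not identically zero, since $a<b<2a$, so it takes both signs. For $(\lambda',\eta)$ near $(\lambda,\eta_0)$ there is therefore a point $u$ from which the exact step has length $a$.

Let $\Psi(u)$ be the successor of $u$ under the exact rule. By (2), $D(r,r'-r)$ decreases in $r$ and increases in $r'$, so $\Psi$ is increasing. It is continuous and satisfies $\Psi(u+a)=\Psi(u)+a$, an identity that extends it to $\mathbb R$.

The increasing map $\Psi-a$ has a nonempty periodic set of fixed points. Its orbit $u_\ell-\ell a$ is therefore monotone and bounded, and $u_\ell-u_{\ell-1}\to a$.

For the last assertion take $\lambda'<\lambda=k/2$. The same $G$ arises from the uniform density on the unit ball and $h(x)=-G^{-1}(|x|^k)$. Near zero, $G'(\varepsilon)\asymp\varepsilon^{\lambda'-1}$ and $G''(\varepsilon)=O(\varepsilon^{\lambda'-2})$. Implicit differentiation shows that the derivatives of $h$ of order $j\le2$ are $O(|x|^{k/\lambda'-j})$. They tend to zero at the origin because $k/\lambda'>2$. ■

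### 5.4 Proof of Proposition 3

*(a)* Comte et al. (2000) prove that the volume of the fibers of a globally subanalytic family, where finite, is a polynomial in globally subanalytic functions of the parameter and their logarithms. Apply this to the sets

$$\{(x,y):x\in X,\ U(x)\le\varepsilon,\ 0\le y\le p^{(0)}(x)\}.$$

A globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$. Collecting the lowest power gives

$$G(\varepsilon)=\varepsilon^\lambda P(\log(1/\varepsilon))+O(\varepsilon^{\lambda+\delta}),$$

with $\lambda$ rational, $\delta>0$, and $P$ a nonzero polynomial of some degree $d$. Since $G(\varepsilon)\to0$, we have $\lambda>0$.

Substitution in $Z(r)=r\int_0^\infty e^{-r\varepsilon}G(\varepsilon)d\varepsilon$ gives $Z(r)=r^{-\lambda}[P_1(\log r)+O(r^{-\delta})]$, where $P_1$ also has degree $d$. By (5), uniformly for bounded $a$,

$$H(t,a)=(2a-b)(\lambda-d/t)+O(t^{-2}).$$

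Proposition 1 gives $\rho_\ell\to\rho$. With $t_\ell=\log r_\ell$, inversion of the last display yields

$$\rho_\ell-\rho=\frac{d\log(1/\eta)}{\lambda^2I'(\rho)\,t_{\ell-1}}+O(\ell^{-2}),\qquad I'(\rho)=\frac{2\rho}{(1+\rho)(1+2\rho)}.$$

In particular $t_{\ell-1}=\ell\log(1+\rho)+O(\log\ell)$. Substituting this back gives the expansion of $\rho_\ell$. Its remainder is summable, so summing $\log(1+\rho_\ell)$ gives the asymptotic form of $r_\ell$.

*(b)* If every Hessian is nonsingular, the maximizers are isolated and hence finite in number. Then $G(\varepsilon)\asymp\varepsilon^{k/2}$ and $\lambda=k/2$.

Suppose instead that the Hessian is singular at a maximizer $x^*$. The largest error of the second order Taylor polynomial on $|x-x^*|\le s$ is a subanalytic function of $s$ and is $o(s^2)$. It is therefore $O(s^{2+\alpha})$ for some $\alpha>0$. So $\{U\le\varepsilon\}$ contains a box with one side of order $\varepsilon^{1/(2+\alpha)}$, along a null direction, and $k-1$ sides of order $\varepsilon^{1/2}$. Hence $\lambda<k/2$.

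The result follows because $\rho^*$ is strictly decreasing in $\lambda$. ■

### 5.5 Proof of Proposition 4

Parts (a) and (b) follow from the first assertion and Proposition 1. The proof of that assertion uses three known devices:

- rounding a log-concave target with the sample from the preceding temperature (Kalai and Vempala, 2006);
- comparison with independent particles in each cycle (Marion et al., 2023);
- a weak Poincaré inequality (see Andrieu et al., 2022).

Below, $c$ and $C$ are positive constants depending only on $k$ and $\eta$. We may assume that $n$ is large, by increasing $C$ in the statement.

Consider cycle $\ell$, and write $r=r_{\ell-1}$, $r'=r_\ell$ and $\nu=n_{\ell-1}$. Then $\nu^3=N_{\ell-1}\le N_\ell\le C\nu^3$. Suppose for now that the entering particles are independent draws from $\pi_r$.

*Step 1: Correction.* Let $x^*$ be a maximizer. Convexity gives $U((x+x^*)/2)\le U(x)/2$, and therefore $Z(2s)\ge2^{-k}Z(s)$. So $\psi(\Delta)=Z(r+\Delta)/Z(r)$ satisfies $\psi(2\Delta)\ge2^{-k}\psi(\Delta)$.

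By Condition 1 there is $\Delta^*$ with $\psi(\Delta^*)=2^{-k-1}\eta$. Then $e^{-D(r,\Delta^*)}\le\eta/2$, and $\psi\ge c$ on $[0,2\Delta^*]$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2N\varepsilon^2}$ the probability that an empirical distribution function from $N$ independent draws has uniform error above $\varepsilon$. Except with probability $2e^{-2\nu}$, then, the sample mean of $e^{-\Delta U}$ is within $1/\nu$ of $\psi(\Delta)$ for all $\Delta$.

On that event the sample and population relative effective sample sizes differ by at most $C/\nu$ on $[0,\Delta^*]$. Thus $r'$ exists, $r'<r+\Delta^*$, and

$$|D(r,r'-r)-\log(1/\eta)|\le C/\nu.\tag{8}$$

Moreover the weights, normalized to have mean one, lie between $e^{-(r'-r)U(x_i)}$ and $Ce^{-(r'-r)U(x_i)}$.

*Step 2: Coordinates.* Let $K_s=\{x\in X:sU\le1\}$. By convexity, $\{sU\le z\}\subseteq x^*+z(K_s-x^*)$ for $z\ge1$. Hence $\int_Xe^{-sU}dx\asymp\operatorname{vol}K_s$, and so $\operatorname{vol}K_r\le C\operatorname{vol}K_{r+\Delta^*}$.

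The algorithm is affinely equivariant. By John's ellipsoid theorem we may use coordinates in which $B(0,1)\subseteq K_{r+\Delta^*}\subseteq B(0,k)$. The convex set $K_r$ contains the unit ball and has bounded volume, so it lies in $B(0,C)$. For all $s\in[r,r+\Delta^*]$ and $z\ge1$ it follows that

$$\pi_s\asymp e^{-sU}\text{ on }X,\qquad\{sU\le z\}\subseteq B(0,Cz),\qquad\pi_s(sU>z)\le Ce^{-z/2}.\tag{9}$$

*Step 3: Selection.* Except with probability $C\nu^3e^{-2\nu}$, every entering particle has $rU\le4\nu$ and no particle with $(r'-r)U>2\nu$ is selected. Then all selected particles have $r'U\le6\nu$ and lie in $B(0,C\nu)$.

Fix $k+1$ small balls in $B(0,1)$ such that any simplex with one vertex in each has width at least $c$ in every direction. Each ball has $\pi_r$-probability at least $c$, and particles in it have normalized weight at least $e^{-1}$.

Apply Hoeffding's inequality to the entering particles and then to the random draws in the resampling. Except with probability $Ce^{-c\nu^3}$, each ball holds a fraction at least $c$ of the selected particles. The proposal variance then satisfies $cI_k\preceq\Sigma\preceq C\nu^2I_k$. Its density $q$ obeys

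$$q(x,y)\le C\text{ everywhere},\qquad q(x,y)\ge c\nu^{-k}\text{ for }|x-y|\le1.\tag{10}$$

*Step 4: Mutation.* Write $\pi=\pi_{r'}$ and $\Phi=r'U$. Consider a particle at $x$ with $\Phi(x)\le6\nu$.

For $\theta=c/\nu$, the points $(1-\theta)x+\theta z$ with $|z|\le1$ fill a ball of radius $\theta$ in $X$. They are within distance 1 of $x$ and have $\Phi\le\Phi(x)+1$. The acceptance probability at $x$ is thus at least $c\nu^{-2k}$. Except with probability $e^{-c\nu^2}$, an acceptance occurs in the first $\nu^{2k+2}$ steps.

The first accepted position is independent of the time of acceptance. By (9) and (10), its density $f_0$ relative to $\pi$ is at most $C\nu^{2k}/\pi(x)\le e^{7\nu}$.

Let $\mathcal P$ be the Metropolis operator, with Dirichlet form

$$\mathcal E(f)=\tfrac12\iint[f(x)-f(y)]^2q(x,y)\min\{\pi(x),\pi(y)\}\,dx\,dy.$$

For $x,y\in\Omega=\{\Phi\le40\nu\}$, cut the segment between them into $J=\lceil C\nu\rceil$ equal pieces of length at most 1, with endpoints $z_0,\dots,z_J$. Then

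$$[f(x)-f(y)]^2\le J\sum_{i<J}[f(z_i)-f(z_{i+1})]^2.$$

Since $\pi$ is bounded and log-concave, $\pi(x)\pi(y)\le C\min\{\pi(z_i),\pi(z_{i+1})\}$. The map $(x,y)\mapsto(z_i,z_{i+1})$ has Jacobian $J^{-k}$. Integrate over $\Omega^2$, and use (10) and $\pi(\Omega^c)\le Ce^{-20\nu}$. For $0\le f\le e^{7\nu}$ the result is

$$\operatorname{var}_\pi f\le C\nu^{2k+2}\mathcal E(f)+Ce^{-6\nu}.\tag{11}$$

The kernels $q(x,y)$ and $\min\{\pi(x),\pi(y)\}$ are positive semidefinite, and so is their product. Hence $\mathcal P$ is a positive operator on $L^2(\pi)$, a fact noted by Baxendale (2005). Therefore $\operatorname{var}_\pi f-\operatorname{var}_\pi\mathcal Pf\ge\mathcal E(f)$.

By reversibility, the relative density $j$ steps after the first acceptance is $f_j=\mathcal P^jf_0$, which lies in $[0,e^{7\nu}]$. Iterating (11) gives

$$\operatorname{var}_\pi f_j\le(1-c\nu^{-2k-2})^je^{14\nu}+Ce^{-6\nu}.$$

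At least $\nu^{2k+4}/2$ steps remain. The final law of the particle is therefore within $Ce^{-3\nu}$ of $\pi$ in total variation. The particles move independently, so their joint conditional law is within $Ce^{-2\nu}$ of $\pi_{r'}^{\otimes N_\ell}$.

*Step 5: Induction.* Call a cycle successful if none of the exceptional events in Steps 1 and 3 occurs. The initial particles are exactly independent. Given any history that is successful through selection in cycle $\ell-1$, Step 4 shows that the law of the entering particles is within $Ce^{-n_{\ell-1}}$ of that of an independent sample from $\pi_{r_{\ell-1}}$.

Cycle $\ell$ thus fails with conditional probability at most $Ce^{-n_{\ell-1}}\le Ce^{-n}\ell^{-2}$. Summing over $\ell$, all cycles succeed with probability at least $1-Ce^{-n}$. On that event (8) holds in every cycle. Since $n_\ell\to\infty$, the powers form an $\eta$-schedule. ■
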